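# The Probabilistic Sleeping Bandit Rule Has the Optimal Competitive Ratio for Fast Uplink Grant Allocation Under Arbitrary Traffic Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station can allocate fast uplink grants by multiplying the predicted activity probability of each device by an upper confidence bound on its mean utility. In this paper, this rule is compared with the best scheduler that could be built for a given traffic predictor. That scheduler knows all future forecasts, the parametric form of the utility laws, and the prior of the mean utilities. For $M$ devices, $l$ grants per slot, $T$ slots, and every sequence of calibrated forecasts, the Bayesian regret of the rule is shown to be at most $O(\ln(lT))$ times the optimum, plus $O(M\ln^2(lT))$. Both regrets are characterized by one explicit quantity computed from the oracle's schedule. Next, it is proved that no scheduler can improve the logarithmic factor without knowing the form of the utility laws. Finally, the optimal regret under the worst forecast sequence is shown to be $M^{2/3}(lT)^{1/3}$ up to logarithmic terms. Thus, the rule is near-optimal for every such predictor, although logarithmic regret can be unattainable even with very accurate forecasts.

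**Index Terms:** Machine type communications, fast uplink grant, sleeping bandits, Bayesian regret, competitive ratio.

## I. Introduction

With a fast uplink grant, a base station (BS) assigns resources to a machine type device (MTD) that has not requested them [1]. This avoids random access, but a grant sent to an idle MTD is lost. The BS therefore needs a traffic predictor, such as that of [2], and a scheduler that learns which MTDs have valuable packets.

For the second task, the authors in [3] introduce a probabilistic sleeping multi-armed bandit (MAB) algorithm. It builds on the upper confidence bound (UCB) rules of [4] and [5], and it ranks the MTDs by the product of a forecast and a UCB. They argue that it is optimal for any accurate predictor on the grounds that its regret is logarithmic. However, the gaps in their bound involve one fixed probability per MTD, whereas forecasts vary with time. Varying forecasts make an MTD cheap to explore in some slots and costly in others. A scheduler designed around the predictor could plan for this, while the rule of [3] does not plan at all. *How much can be gained by designing the scheduler around the predictor?*

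Existing results do not appear to answer this question. For bandits with known contexts or bids, the works in [6] and [7] give worst-case regret of order $\sqrt T$, up to logarithms, which does not locate the optimum for a particular sequence. For fixed arms, the optimal Bayesian regret is of order $\ln^2T$ [8], with finite-time upper bounds in [9]. The authors in [10] prove the conjecture of [11] that Thompson sampling makes at most twice as many mistakes as any policy. That result counts mistakes rather than regret and involves no forecasts.

The closest work is [12], where a batched greedy algorithm is shown to match the Bayesian regret of any linear contextual bandit algorithm up to polylogarithmic factors. It requires independent, identically distributed (i.i.d.) contexts with Gaussian perturbations, which supply the exploration. The same work gives a $T^{1/3}$ upper bound without a matching lower bound. This exponent also arises under margin conditions in selective sampling [13]. Finally, optimism can be far from instance-optimal in linear bandits [14], so a guarantee for every sequence cannot be taken for granted.

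The main contribution of this paper is such a guarantee, with the best possible ratio. Specifically:

- We introduce an explicit cost of a forecast sequence that bounds the regret of every scheduler from below and that of the rule of [3] from above. This gives a logarithmic competitive ratio with no stationarity, diversity, or gap assumption on the forecasts (Theorem 1).
- We prove that a logarithmic ratio is necessary for every scheduler that is not told the form of the utility laws, even if it knows the prior and all future forecasts (Theorem 2).
- We determine the worst-case regret over forecast sequences up to logarithmic terms. A linear drift attains it, while the same forecasts in random order give polylogarithmic regret (Theorem 3).

Section II states the model. Section III contains the competitive analysis, Section IV applies it to drifting forecasts, and Section V concludes.

## II. System Model and Problem Formulation

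A BS serves $M$ MTDs over $T$ slots. In slot $t$, it sees forecasts $P_i(t)\in[0,1]$ and grants a set $S_t$ of $l<M$ MTDs. Each granted MTD that is active delivers a packet, whose utility the BS observes. A sleeping MTD has $P_i(t)=0$. We make three assumptions.

**(A1) Forecasts.** The forecast sequence is arbitrary and fixed in advance. MTD $i$ is active in slot $t$ with probability $P_i(t)$. Activities are independent across slots and independent of the utilities and their means. They may be correlated within a slot.

**(A2) Utilities.** MTD $i$ has an unknown mean utility $\mu_i\in[a,b]\subseteq[0,1]$. Given $\mu$, the utilities of its successive delivered packets are i.i.d. with law $Q_{i,\mu_i}$, independently across MTDs. Each $Q_{i,u}$ is a law on $[0,1]$ with mean $u$, and
$$\mathrm{KL}(Q_{i,u}\|Q_{i,v})\le\kappa(u-v)^2\qquad\text{for }u,v\in[a,b].$$
Bernoulli utilities with $0<a<b<1$ are an example.

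**(A3) Prior.** Given the other means $\mu_{-i}$, the mean $\mu_i$ has a density on $[a,b]$ with values in $[g_-,g_+]$, where $g_->0$.

We write $L=\ln(lT+2)$. The letters $c$ and $C$ denote positive constants that depend only on $a,b,\kappa,g_\pm$ and the exploration parameter $\psi$ below. They may change between occurrences.

### A. Performance Metrics

A grant to MTD $i$ has expected reward $w_i(t)=P_i(t)\mu_i$. An *oracle* that knows $\mu$ grants a set $S_t^*$ of $l$ MTDs with the largest $w_i(t)$. The regret in slot $t$ and the Bayesian regret of a scheduler $\pi$ are
$$r(t)=\sum_{i\in S_t^*}w_i(t)-\sum_{i\in S_t}w_i(t),\qquad R(\pi)=\mathbb E\sum_{t=1}^Tr(t).$$
The expectation includes the draw of $\mu$. Comparing instead with an oracle that also sees the true activities adds the same nonnegative amount to the regret of every scheduler, which preserves our bound on the competitive ratio.

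### B. Problem Formulation

Let $R^*=\inf_\pi R(\pi)$, where $\pi$ may be randomized and may depend on $T$, the entire forecast sequence, the prior, and the families $Q_{i,\cdot}$. We seek the smallest factor by which a scheduler lacking this knowledge must exceed $R^*$, up to an additive term that is polylogarithmic per MTD.

## III. Competitive Analysis of the Probabilistic Sleeping MAB Algorithm

### A. The Algorithm

Let $n_i(t)$ be the number of packets received from MTD $i$ before slot $t$, and let $z_i(t)$ be their total utility. Put $t'=2+\sum_in_i(t)$ and fix $\psi\ge3$.

> **Algorithm 1 (after [3]).** In each slot $t$:
> 1. Set $\bar\mu_i(t)=\min\Big\{1,\ \frac{z_i(t)}{n_i(t)}+\sqrt{\frac{\psi\ln t'}{n_i(t)}}\Big\}$, or $\bar\mu_i(t)=1$ if $n_i(t)=0$.
> 2. Grant the $l$ MTDs with the largest $P_i(t)\bar\mu_i(t)$, breaking ties in a fixed order.

This is the rule of [3], except that the UCB is capped at 1 and an unobserved MTD receives the cap rather than absolute priority. The cap prevents an MTD with a tiny forecast from holding a grant for a very long time. We denote the regret of Algorithm 1 by $R_{\rm UCB}$.

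### B. The Cost of a Forecast Sequence

Let $\theta_i(t)$ be the $l$-th largest of the values $w_j(t)$, $j\ne i$. This is the usual threshold price of an auction with $l$ identical items. When $P_i(t)>0$, we call $x_i(t)=\theta_i(t)/P_i(t)$ the *price* of MTD $i$. Prices do not depend on $\mu_i$. Apart from ties, which have probability zero, the oracle grants $i$ exactly when $x_i(t)\le\mu_i$. Sums involving $x_i(t)$ run only over slots with $P_i(t)>0$.

Define
$$F_i(t,v)=\sum_{s\le t}P_i(s)\mathbf 1[x_i(s)\le v],\qquad N_i^*(t)=F_i(t,\mu_i).$$
Thus, $N_i^*(t)$ is the expected number of packets that the oracle collects from $i$ through slot $t$. The *cost* of the forecast sequence is
$$H=\mathbb E\sum_{t=1}^T\sum_{i\in S_t^*}\left(\frac{P_i(t)}{\sqrt{\max\{1,N_i^*(t)\}}}-\big(w_i(t)-\theta_i(t)\big)\right)^{+}.\tag{1}$$
In words, we charge the oracle whenever it grants an MTD by a margin smaller than the statistical error of its own data on that MTD.

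To separate (1) into scales, let
$$W_i(v,\delta,n)=\sum_tP_i(t)\,\mathbf 1\big[v-\delta<x_i(t)\le v,\ F_i(t,v)\le n\big].$$
We refer to $P_i(t)$ as the weight of slot $t$. Considering the last slot counted in $W_i$ gives
$$W_i(v,\delta,n)\le\min\{n,T\}.\tag{2}$$
Integrating each indicator over $\delta$ gives
$$H=\sum_i\mathbb E\,H_i(\mu_i),\qquad H_i(v)=\int_0^1W_i(v,\delta,\delta^{-2})\,d\delta.\tag{3}$$

### C. Regret Analysis

We first divide the regret among the MTDs.

**Lemma 1.** *Let $\sigma$ be any bijection from $S_t\setminus S_t^*$ to $S_t^*\setminus S_t$. Omitting the argument $t$, we have $r(t)=\sum_{i\in S_t\setminus S_t^*}(w_{\sigma(i)}-w_i)$ and*
$$w_i\le\theta_{\sigma(i)}\le\theta_i\le w_{\sigma(i)}.\tag{4}$$
*Moreover, each of $\sum_{i\in S_t}(\theta_i-w_i)^+$ and $\sum_{i\notin S_t}(w_i-\theta_i)^+$ is at most $r(t)$.*

*Proof.* Sort the values as $w_{(1)}\ge\dots\ge w_{(M)}$. Then $\theta_i=w_{(l)}$ for $i\notin S_t^*$, and $\theta_i=w_{(l+1)}$ for $i\in S_t^*$. This gives (4). Only $S_t\setminus S_t^*$ contributes to the first sum, and only $S_t^*\setminus S_t$ to the second. Hence, (4) bounds both sums term by term. ∎

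Our lower bounds use a standard testing inequality. Consider two instances that differ only in that MTD $i$ has utility law $Q$ in the first and $Q'$ in the second. The Bretagnolle–Huber inequality and the chain rule for relative entropy [15, Theorem 14.2 and Lemma 15.1] give, for every scheduler,
$$\mathbb P(i\in S_t)+\mathbb P'(i\notin S_t)\ge\tfrac12\exp\big(-\mathbb E[n_i(t)]\,\mathrm{KL}(Q\|Q')\big).\tag{5}$$
Here, the expectation is under the first instance. Activities contribute no relative entropy, because their law is the same in both.

**Lemma 2.** *Every scheduler $\pi$ satisfies $H\le C\,R(\pi)+CML$.*

*Proof.* Fix $i$ and $\mu_{-i}$, and write $P_t=P_i(t)$ and $x_t=x_i(t)$. When $\mu_i=u$, let $e_t(u)$ be the probability that $i\in S_t$ if $u<x_t$, and the probability that $i\notin S_t$ otherwise. Put
$$\rho_i(u)=\sum_tP_te_t(u)|x_t-u|,\qquad E(u,\delta)=\sum_tP_te_t(u)\mathbf 1[\delta\le|x_t-u|\le2\delta].$$
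Lemma 1 gives $\sum_i\mathbb E\rho_i(\mu_i)\le2R(\pi)$. Direct integration gives
$$\int_0^\infty E(u,\delta)\,d\delta=\int_0^\infty\delta^{-2}\,\mathbf 1[\rho_i(u)>2/\delta]\,d\delta=\frac{\rho_i(u)}2.\tag{6}$$

Take $v\in[a+2\delta,b-\delta]$, and set $u_0=v-2\delta$ and $u_1=v+\delta$. Let $t$ be a slot counted in $W_i(v,\delta,\delta^{-2})$. Both $x_t-u_0$ and $u_1-x_t$ lie in $[\delta,2\delta]$.

When $\mu_i=u_0$, a grant at a price above $v$ adds at least $2\delta$ per unit weight to $\rho_i(u_0)$. Therefore,
$$\mathbb E[n_i(t)]\le F_i(t,v)+\frac{\rho_i(u_0)}{2\delta}\le\delta^{-2}+\frac{\rho_i(u_0)}{2\delta}.$$
If $\rho_i(u_0)\le2/\delta$, then (5) yields $e_t(u_0)+e_t(u_1)\ge\frac12e^{-18\kappa}$. Otherwise, we use (2). In both cases,
$$W_i(v,\delta,\delta^{-2})\le\delta^{-2}\mathbf 1[\rho_i(u_0)>2/\delta]+2e^{18\kappa}\big(E(u_0,\delta)+E(u_1,\delta)\big).$$

Integrate over $v$ and $\delta\in(0,1]$. In each term, change the variable $v$ to $u_0$ or $u_1$ and apply (6). The omitted values of $v\in[a,b]$ have measure at most $3\delta$, so they contribute at most $\int_0^13\delta\min\{\delta^{-2},T\}\,d\delta\le3L$. We obtain
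$$\int_a^bH_i(v)\,dv\le3L+\big(\tfrac12+2e^{18\kappa}\big)\int_a^b\rho_i(u)\,du.$$
Now apply (A3), average over $\mu_{-i}$, and sum over $i$. ∎

Next, we control failures of the confidence bounds. Fix $\mu$, draw all utility sequences in advance, and let $\hat\mu_{i,n}$ be the average of the first $n$ utilities of MTD $i$. Let $\tau_0$ be the largest $s\in\{2,\dots,lT+2\}$ such that $|\hat\mu_{i,n}-\mu_i|>\sqrt{\psi\ln s/n}$ for some $i$ and some $n\le s$. Set $\tau_0=0$ if there is no such $s$. A slot is *good* if $t'>\tau_0$ and *bad* otherwise.

**Lemma 3.** *The expected regret of Algorithm 1 in bad slots is at most $3M$.*

*Proof.* Hoeffding's inequality gives $\mathbb P(\tau_0=s)\le2Ms^{1-2\psi}$ for $s\ge2$. Hence, $\mathbb E\tau_0^2\le2M\sum_{s\ge2}s^{-3}\le M/2$.

Let $\lambda_t=\sum_{i\in S_t}P_i(t)$. Since $\psi\ln t'>1$, every MTD has $\bar\mu_j(t)\ge1/(1+n_j(t))$. If $j\notin S_t$, then $P_j(t)\bar\mu_j(t)\le\lambda_t/l$. In a bad slot, therefore,
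$$r(t)\le\sum_{j\in S_t^*\setminus S_t}P_j(t)\le\frac{\lambda_t}{l}\sum_{j\in S_t^*\setminus S_t}(1+n_j(t))\le\frac{l+\tau_0}{l}\lambda_t.$$
Given the utility sequences, the expected sum of $\lambda_t$ over bad slots equals the expected number of packets received in those slots. This number is at most $\tau_0+l$. The regret is thus at most $\mathbb E(l+\tau_0)^2/l\le2l+2\mathbb E\tau_0^2\le3M$. ∎

The remaining difficulty is that $H$ counts the packets of the oracle, which Algorithm 1 need not receive. Exploring one MTD deprives another of observations, and this can cause further exploration later. The next proof shows that these secondary losses amount to at most half of the total regret.

**Theorem 1.** *For every $M$, $l$, $T$, and every forecast sequence,*
$$cH-CML\ \le\ R^*\ \le\ R_{\rm UCB}\ \le\ CLH+CML^2.$$
*In particular,*
$$R_{\rm UCB}\le CL\,R^*+CML^2.\tag{7}$$

*Proof.* The lower bound is Lemma 2. We prove the upper bound in four steps, with $\mu$ fixed in the first three.

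*I) Large errors require few earlier grants.* Let $G_i(t)=\sum_{s\le t}P_i(s)\mathbf 1[i\in S_s]$. A Bernoulli variable $A$ with mean $p$ satisfies $\mathbb Ee^{-A}\le e^{-p/2}$. Thus, $\exp(G_i(t)/2-n_i(t+1))$ is a nonnegative supermartingale starting at 1. By the maximal inequality,
$$G_i(t)\le2n_i(t)+2L+1\quad\text{for all }i,t,\tag{8}$$
except with probability at most $Me^{-L}$. The exceptional event contributes at most $M$ to the expected regret. Assume (8) from now on.

In a good slot, $\bar\mu_j(t)\ge\mu_j$ for all $j$. For $i\in S_t\setminus S_t^*$ and $\sigma$ as in Lemma 1, the selection rule then gives $P_i(t)\bar\mu_i(t)\ge w_{\sigma(i)}(t)$. If $P_i(t)=0$, this pair causes no regret. Otherwise, let
$$D_i(t)=\frac{w_{\sigma(i)}(t)-w_i(t)}{P_i(t)}.$$
By (4),
$$0\le x_i(t)-\mu_i\le D_i(t)\le\bar\mu_i(t)-\mu_i.\tag{9}$$
Hence, $D_i(t)\le1$ and $D_i(t)^2n_i(t)\le4\psi L$. Together with (8), this yields
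$$D_i(t)^2G_i(t)\le\Lambda:=9\psi L.\tag{10}$$
Set $D_i(t)=0$ in all other cases, and define
$$m_i(\delta)=\sum_tP_i(t)\mathbf 1[\delta/2\le D_i(t)\le\delta].$$
The regret in good slots is exactly $\sum_i\int_0^2m_i(\delta)\,d\delta$. If $m_i(\delta)>0$ and $\tau$ is the last slot counted in it, then (10) gives
$$m_i(\delta)\le G_i(\tau)\le4\Lambda/\delta^2.\tag{11}$$

*II) Coarse scales are paid for by withheld grants.* Let $\mathcal R=\sum_tr(t)$ and
$$Z_i=\sum_t(w_i(t)-\theta_i(t))^+\,\mathbf 1[i\notin S_t].$$
Lemma 1 gives $\sum_iZ_i\le\mathcal R$. By (11), the scales $\delta>8\Lambda/Z_i$ contribute at most $Z_i/2$ to $\int_0^2 m_i(\delta)\,d\delta$. There are no such scales if $Z_i=0$.

*III) At fine scales, the oracle also has few observations.* Suppose that $\delta\le\min\{2,8\Lambda/Z_i\}$ and $m_i(\delta)>0$, and take $\tau$ as in (11). A slot with $x_i(t)\le\mu_i-\delta$ is either granted to $i$ or adds at least $\delta P_i(t)$ to $Z_i$. Hence,
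$$F_i(\tau,\mu_i-\delta)\le G_i(\tau)+Z_i/\delta\le12\Lambda/\delta^2.$$

List, in time order, the slots $t\le\tau$ with $x_i(t)\in(\mu_i-\delta,\mu_i+\delta]$. By (9), their total weight is at least $m_i(\delta)$. Take the shortest initial segment with weight at least $m_i(\delta)$. Its weight is at most $4\Lambda/\delta^2+1$, so each of its slots satisfies
$$F_i(t,\mu_i+\delta)\le16\Lambda/\delta^2+1\le20\Lambda/\delta^2.$$
It follows that $m_i(\delta)\le W_i(\mu_i+\delta,2\delta,20\Lambda/\delta^2)$.

Let $\mathcal R_{\rm bad}$ be the regret in bad slots, and put $K=80\Lambda$. Adding the coarse and fine scales and replacing $2\delta$ by $\delta$, we find
$$\mathcal R\le\mathcal R_{\rm bad}+\frac{\mathcal R}2+\frac12\sum_i\int_0^4W_i(\mu_i+\delta/2,\delta,K/\delta^2)\,d\delta.\tag{12}$$

*IV) Averaging and rescaling.* Define
$$I_i=\int_0^4\int_{[a+\delta,b]}W_i(v,\delta,K/\delta^2)\,dv\,d\delta,$$
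where the inner integral is zero if $a+\delta>b$. As $\mu_i$ ranges over $[a,b]$, the point $\mu_i+\delta/2$ lies outside $[a+\delta,b]$ on a set of measure at most $\delta$. By (2), that set contributes at most $\int_0^4\delta\min\{K/\delta^2,T\}\,d\delta\le3KL$. Thus, (12), Lemma 3, and (A3) give
$$R_{\rm UCB}\le7M+3g_+MKL+g_+\sum_i\mathbb EI_i.\tag{13}$$

Fix $\mu_{-i}$ and $\delta\le4$. Put $\delta'=\delta/\sqrt K\le1$ and $n=K/\delta^2=(\delta')^{-2}$. For a slot with $x_i(t)\ge a$, the set $\{v\in[x_i(t),b]:F_i(t,v)\le n\}$ is empty or is an interval starting at $x_i(t)$. Let $h_t$ be its length. Slots with $x_i(t)<a$ are not counted in $W_i(v,\delta,n)$ when $v\ge a+\delta$. Therefore,
$$\begin{aligned}\int_{[a+\delta,b]}W_i(v,\delta,n)\,dv&\le\sum_{t:\,x_i(t)\ge a}P_i(t)\min\{\delta,h_t\}\\&\le\sqrt K\sum_{t:\,x_i(t)\ge a}P_i(t)\min\{\delta',h_t\}\le\sqrt K\int_a^bW_i(v,\delta',n)\,dv.\end{aligned}$$
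Integrating with $d\delta=\sqrt K\,d\delta'$ gives $I_i\le K\int_a^bH_i(v)\,dv$. By (3) and (A3), $\sum_i\mathbb EI_i\le KH/g_-$. Since $K=720\psi L$, the result follows from (13). ∎

Theorem 1 limits the combined value of knowing the future forecasts, the prior, and the utility model to a logarithmic factor. That factor does not depend on the number of MTDs.

### D. Optimality of the Competitive Ratio

We now show that the factor $L$ in (7) cannot be removed by a better algorithm. The constants are not optimized.

**Theorem 2.** *Let $M=2$ and $l=1$, and let $\mu$ be uniform on $[2/5,3/5]^2$. For infinitely many $T$, there is a forecast sequence with values in $\{0\}\cup[0.9,1]$ that has the following property. For every scheduler $\pi$, which may depend on $T$, the forecasts, and the prior, there are utility families satisfying (A2) with $\kappa=10^7$ for which*
$$R(\pi)\ge\max\{c_0\ln T\cdot R^*,\ T^{1/6}\},$$
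*where $c_0>0$ is an absolute constant.*

*Proof.* We construct forecasts for which a constant factor in the information per packet changes the optimal regret by a factor of order $\ln T$. We then make the extra information usable only by a scheduler that knows the utility family.

*I) Forecasts.* Let $J$ be a positive multiple of 1000, and set
$$k=10^6,\qquad h=2^{-J},\qquad B=\lfloor2^J/100\rfloor,\qquad N_j=\frac J{1000}\,4^{J+j}\quad(0\le j\le J).$$
The sequence starts with $N_0$ slots with forecasts $(1,0)$ and $kN_J$ slots with forecasts $(0,1)$. These are followed by blocks $\beta=1,\dots,B$, each consisting of stages $j=1,\dots,J$. Stage $j$ of block $\beta$ has $N_j$ slots with forecasts $(1,p_{\beta,j})$, where
$$p_{\beta,j}=1-8h\beta-h2^{-j}\in[0.9,1].$$
The horizon satisfies $T\le(1+k+2B)N_J\le64^J$.

*II) Utilities.* MTD 2 has Bernoulli utilities. For $u\in[2/5,3/5]$ and $v\in[1/5,4/5]$, let $\mathcal Q_{u,v}$ be the law of $(3Y+V)/4$, where
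$$Y\sim\mathrm{Bernoulli}\big((4u-v)/3\big),\qquad kV\sim\mathrm{Binomial}(k,v)$$
are independent. This law has mean $u$, and one sample determines both $Y$ and $V$.

All Bernoulli parameters here lie in $[1/5,4/5]$. On this interval, the relative entropy between parameters $p$ and $q$ is at most $(p-q)^2/(q(1-q))\le6.25(p-q)^2$. Hence, for each $s\in[-1/5,1/5]$, the family $Q_{1,u}=\mathcal Q_{u,u+s}$ satisfies (A2) with constant $6.25(k+1)\le10^7$. We call it *family $s$*. For fixed $v$, on the other hand,
$$\mathrm{KL}(\mathcal Q_{u,v}\|\mathcal Q_{u',v})\le12(u-u')^2.\tag{14}$$

*III) Under every family $s$, $R^*\le2BJ$.* Consider the following scheduler. In the initial slots, it grants the awake MTD and forms the empirical mean $\hat\mu_2$ of $kN_J$ utilities. Let $\hat\mu_1^{(j)}$ be the average of $V-s$ over the first $N_{j-1}$ packets of MTD 1. Test $(\beta,j)$ passes if $\hat\mu_1^{(j)}-p_{\beta,j}\hat\mu_2\ge0$.

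The scheduler grants MTD 1 throughout stage $j$ of block $\beta$ if tests $(\beta,1),\dots,(\beta,j)$ all pass. Otherwise, it grants MTD 2. This is implementable: if the earlier tests in the block passed, the preceding stage (or the initial slots) supplied the $N_{j-1}$ packets required.

Put $\Delta_{\beta,j}=\mu_1-p_{\beta,j}\mu_2$. By Hoeffding's inequality, the test statistic differs from $\Delta_{\beta,j}$ by at least $y$ with probability at most $4e^{-kN_{j-1}y^2/2}$. A wrong decision in stage $j$ has one of two causes.

First, test $(\beta,j)$ may have the wrong sign. Since $\Delta_{\beta,j}$ has density at most 5, the expected cost per stage is at most
$$20N_j\int_{\mathbb R}|y|e^{-kN_{j-1}y^2/2}\,dy=160/k\le1.$$

Second, a test $(\beta,j')$ with $j'<j$ may fail although $\Delta_{\beta,j}>0$. In that case, $\Delta_{\beta,j'}\ge(p_{\beta,j}-p_{\beta,j'})\mu_2\ge h2^{-j'}/5$, so this test fails with probability at most $4e^{-5J}$. The total cost of such errors is at most $4JTe^{-5J}\le1$. Hence, $R^*\le BJ+1\le 2BJ$.

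*IV) For fixed $v$, every scheduler has Bayesian regret at least $BJ^2/640$.* Fix $\mu_2\in[1/2,3/5]$. Let $\rho(u)$ be the expected regret when MTD 1 has law $\mathcal Q_{u,v}$. Its price in stage $j$ of block $\beta$ is $y_\beta-\delta_j$, where
$$y_\beta=\mu_2(1-8h\beta),\qquad\delta_j=\mu_2h2^{-j}.$$
For $1\le j\le J/2$, take $u\in(y_\beta-4\delta_j,y_\beta-2\delta_j]$ and its reflection $u'=2y_\beta-u$. As $\beta$ and $j$ vary, these intervals and their reflections are pairwise disjoint subsets of $[2/5,3/5]$.

Through the end of block $\beta$, the price is below $y_\beta-\delta_j$ in only $N_0+\dots+N_{j-1}\le N_j/3$ slots. When $\mu_1=u$, a packet from MTD 1 in any other slot of this period costs regret at least $\delta_j$. The expected number of its packets in this period is thus at most $N_j/3+\rho(u)/\delta_j$. By (14) and $u'-u\le8\delta_j$, the relative entropy in (5) is at most
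$$768\,\delta_j^2\big(N_j/3+\rho(u)/\delta_j\big)\le J/10+768\,\delta_j\rho(u).$$

In each of the $N_J$ slots of the last stage of block $\beta$, the correct decisions under $u$ and $u'$ differ, and either error costs at least $\delta_j$. Put $X=\delta_j(\rho(u)+\rho(u'))$. Since $\delta_j^2N_J\ge2^J/4$, inequality (5) gives
$$X\ge\tfrac18\,2^Je^{-J/10-768X}.$$
Using $X\le e^X$, we get $769X\ge J(\ln2-0.1)-\ln8\ge J/2$. Therefore, $X\ge J/1600$.

The interval for $u$ has length $2\delta_j$, so each pair $(\beta,j)$ contributes at least $J/800$ to $\int\rho(u)\,du$. There are $BJ/2$ pairs. The claim follows because $\mu_1$ has density 5 and $\mathbb P(\mu_2\ge1/2)=1/2$.

*V) Averaging over families.* Draw $s$ uniformly from $[-1/5,1/5]$, independently of $\mu$, and put $v=\mu_1+s$. The event $v\in[2/5,3/5]$ has probability $1/2$. Conditionally on it, $(\mu_1,\mu_2,v)$ is uniform on $[2/5,3/5]^3$. Since $\pi$ does not depend on $s$, Step IV shows that its regret averaged over $s$ is at least $BJ^2/1280$.

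Some family $s$ therefore has $R(\pi)\ge BJ^2/1280$. By Step III, this is at least $(J/2560)R^*$, and $J\ge\ln T/\ln64$. It is also at least $2^J\ge T^{1/6}$. ∎

The regret in Theorem 2 is polynomial in $T$, so the additive term in (7) cannot absorb it. Theorems 1 and 2 thus show that, for a fixed and sufficiently large $\kappa$, the best competitive ratio without knowledge of the utility families has order $\ln T$. Algorithm 1 attains this order.

## IV. Results for Drifting Forecasts

In this section, we evaluate the cost (1) analytically to see how large the regret can be and what makes it large.

**Theorem 3.**

*(a) For every forecast sequence, $R_{\rm UCB}\le C(ML)^{2/3}(lT)^{1/3}+CML^2$.*

*(b) If $a>0$ and $M\ge2l$, there is a forecast sequence with values in $\{0\}\cup[a/b,1]$ for which*
$$R^*\ge cM^{2/3}(lT)^{1/3}-CML.$$

*(c) Take any forecast sequence with values in $\{0\}\cup[\alpha,1]$, where $\alpha>0$, and put its slots in uniformly random order. Then the average of $R_{\rm UCB}$ over the order is at most $CML^3/\alpha$.*

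*Proof.* (a) Fix $\mu_{-i}$. Write $F(v)=F_i(T,v)$ and $V_i=\int_a^bF(v)\,dv$. We have $W_i(v,\delta,n)\le\min\{n,F(v)-F(v-\delta)\}$. For $0<\eta<b-a$, splitting the integral at $b-\eta$ and using the monotonicity of $F$ gives
$$\int_a^bW_i(v,\delta,n)\,dv\le\eta n+\delta F(b-\eta)\le\eta n+\delta V_i/\eta.$$
The final bound also holds for $\eta\ge b-a$. Optimizing over $\eta$ bounds the integral by $2\sqrt{n\delta V_i}$, and it is also at most $n$. Hence,
$$I_i\le\int_0^\infty\min\big\{K/\delta^2,\,2\sqrt{KV_i/\delta}\big\}\,d\delta\le5K^{2/3}V_i^{1/3},$$
where we split the integral at $\delta=(K/V_i)^{1/3}$. Moreover, $g_-\sum_i\mathbb EV_i\le\mathbb E\sum_iN_i^*(T)\le lT$. Jensen's inequality and (13) now give (a).

(b) Put $\alpha=a/b$. We may assume $lT/M\ge8/\alpha$, since otherwise the bound is trivial for large $C$. Form $\gamma=\lfloor M/(2l)\rfloor$ disjoint groups of $2l$ MTDs. The groups wake one at a time, each for $D=\lfloor T/\gamma\rfloor\ge lT/M$ slots. All other forecasts are zero.

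In slot $\tau=0,\dots,D-1$ of a group's period, $l$ *rising* MTDs have forecast
$$p(\tau)=\alpha+(1-\alpha)\min\{1,2\tau/D\},$$
and the other $l$ have forecast $1+\alpha-p(\tau)$.

Fix $\mu\in(a,b)^M$. The oracle grants no rising MTD at $\tau=0$, and it grants all of them when $\tau\ge D/2$. The rank of a rising MTD can only improve over the period, so it remains granted once it has been granted.

Let $q=\lfloor(\alpha D/8)^{2/3}\rfloor$, so that $1\le q\le D/8$. Consider the first $q$ slots of the period in which the oracle grants a rising MTD $i$. In these slots, $N_i^*\le q$. The margin $w_i-\theta_i$ is nonpositive just before them and changes by at most $4/D$ per slot. Throughout them, it is therefore at most $4q/D\le\alpha/(2\sqrt q)$.

Each of these slots contributes at least $\alpha/(2\sqrt q)$ to (1). There are $\gamma l\ge M/4$ rising MTDs, so
$$H\ge\alpha M\sqrt q/8\ge cM^{2/3}(lT)^{1/3}.$$
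Theorem 1 gives (b).

(c) Since $F_i(t,v)\ge F_i(t,x_i(t))$ for $v\ge x_i(t)$, integrating (3) gives
$$\int_a^bH_i(v)\,dv\le\sum_t\frac{P_i(t)}{2F_i(t,x_i(t))}.$$
Fix $\mu_{-i}$ and rank the slots with $P_i(t)>0$ by increasing price, breaking ties before the shuffle. Among the $j$ cheapest slots, the position in time of the $j$-th is uniform on $\{1,\dots,j\}$. If this position is $m$, then $F_i(t,x_i(t))\ge\alpha m$ at that slot. The expected sum is therefore at most
$$\frac1{2\alpha}\sum_{j\le T}\frac{1+\ln j}{j}\le\frac{2L^2}\alpha.$$
Thus, the average of $H$ is at most $CML^2/\alpha$, and Theorem 1 gives (c). ∎

For example, if the mean utilities lie in $[0.4,0.5]$, the nonzero forecasts in part (b) lie in $[0.8,1]$, one of the ranges simulated in [3]. For fixed $M$ and $l$, every scheduler then has regret $\Omega(T^{1/3})$, although the forecasts are accurate and exactly calibrated. By part (c), the cause is their order. Under a slow drift, each rising MTD reaches its break-even point before it has ever been worth granting, so the BS faces its closest decisions with no free observations.

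## V. Conclusions

We have compared the probabilistic sleeping MAB rule of [3] with the best scheduler designed for a given forecast sequence. Up to a polylogarithmic additive term per MTD, the rule loses at most a logarithmic factor on every sequence. No scheduler that lacks the utility model can guarantee a smaller order. We have also shown that drifting forecasts raise the optimal Bayesian regret to $M^{2/3}(lT)^{1/3}$, up to logarithmic terms.

The analysis assumes calibrated forecasts that do not react to past grants or activities, so it does not cover packets that wait in a queue. Two further questions remain open: whether a scheduler that knows the utility model, but not the future forecasts, can achieve a constant ratio, and whether another scheduler can remove the factor $L^{2/3}$ in Theorem 3(a).
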